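# A Square-Root Law for Content-Type Coding over Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A content-type receiver accepts any messages of the type she requests. If one server holds all such messages, a min-cut of $d$ to every receiver guarantees rate $d$. This paper asks what the same min-cut guarantees when the content is spread over arbitrarily many independent sources. We consider directed acyclic networks with unit-capacity edges, unlimited source libraries and no side information. We prove that the guaranteed rate lies between $\frac1{28}\sqrt{d/\log_2 d}$ and $2\sqrt d$. The lower bound is achieved by a vector linear code on every such network, whatever its size. The upper bound holds for nonlinear codes as well. Routing, in contrast, guarantees only rate 1 for every $d$.

## I. INTRODUCTION

The max-flow min-cut theorem of network coding [2] makes a promise that does not depend on the size of the network: if every receiver has $d$ edge-disjoint paths from the source, all receivers can be served at rate $d$ simultaneously. No such promise exists when receivers want specific messages from different sources, since arbitrarily many sessions may compete for the same $d$ edges.

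Song and Fragouli [1] pointed out that much of today's traffic asks only for a *type* of content, such as some hotel advertisements or some news on a topic. They asked whether codes designed for such requests bring benefits, and showed through three examples that they can. In their network example each type has a single source, and the content-type code is a multicast code. A type of content, however, usually has many producers. Different hotels hold different advertisements, and each user is well connected to different hotels. There may then be no common set of messages to multicast.

We ask whether content-type traffic from many sources admits a max-flow min-cut theorem. Can every receiver with min-cut $d$ be promised a rate that grows with $d$, regardless of the numbers of sources, relays and receivers? We show that she can, and that the best possible promise is $\sqrt d$, up to a factor $O(\sqrt{\log d})$. Both the freedom in the requests and coding are needed. With message-specific requests the promise is 0, and with content-type requests but routing only, it is 1.

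The closest earlier work concerns non-uniform demand networks [5]–[7], where receivers accept any messages from a single source and the difficulty comes from unequal demands. Pliable index coding [8], [9] considers one broadcast link with side information, and its worst-case cost grows with the number of clients. We know of no earlier guarantee for many sources that grows with $d$ and is independent of the network size.

Section II gives the formulation and the main result. Section III constructs the code, Section IV proves the upper bounds, and Section V concludes.

## II. CONTENT-TYPE CODING WITH MANY SOURCES

*Motivating example:* Take sources $x_1,\dots,x_d$ and $y_1,\dots,y_d$ of the same type. For each pair $(i,j)$ there is a unit edge with access to $x_i$ and $y_j$. One receiver observes the edges $(i,i)$, and another observes the edges $(i,1)$, for $i=1,\dots,d$.

If every edge forwards half of each input, the first receiver gets rate $d$, while the second wastes almost half of her capacity on $y_1$. If every edge sends $x_i+y_j$, the second receiver decodes everything once she learns $y_1$, while the first decodes nothing. Whether an edge should mix or select thus depends on who listens to it. Section IV repeats this conflict at many depths.

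*Problem formulation:* A network is a finite directed acyclic multigraph. Each edge carries one symbol of a finite field $\mathbf F_q$ per transmission. Sources are nodes without incoming edges. Each source holds its own library of messages, and a code may use any finite number of them. All messages are independent and uniform on $\mathbf F_q$. Unless stated otherwise, they are all of one type.

The *min-cut* of a receiver is the maximum number of edge-disjoint paths to her from the set of sources. Receivers have no side information. Logarithms are to base 2.

In a code of block length $T$, each edge carries $T$ symbols, which are an arbitrary function of what its tail holds or receives. In a *routing* scheme, each edge only forwards at most $T$ of the messages available at its tail.

*Performance metrics:* As in [1], we count decoded messages per transmission. A receiver gets rate $R$ if she decodes some set of at least $RT$ messages. The code designer chooses this set, and may choose it differently for each receiver. A rate is achievable if it can be approached for all receivers simultaneously with vanishing error probability.

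Let $\rho(d)$ be the largest rate that is achievable in *every* network whose receivers all have min-cut at least $d$. Let $\rho^{\rm route}(d)$ be the same quantity for routing.

*Theorem 1:* In the model above, for every integer $d\ge2$,
$$
\frac1{28}\sqrt{\frac d{\log d}}\;\le\;\rho(d)\;\le\;2\sqrt d,
\qquad\qquad \rho^{\rm route}(d)=1. \tag{1}
$$

*Proof:* We use Theorems 2–4 below. Routing achieves rate 1 if each node forwards the contents of one incoming edge that is reachable from a source. This also gives the lower bound in (1) for $d<16$.

For $d\ge16$, put $r=\lfloor\sqrt{d/(3\log d)}\rfloor\ge1$. Then $\log r+2\le\log d$, so Theorem 2 gives rate
$$\frac r8\ge \frac1{16\sqrt3}\sqrt{\frac d{\log d}},$$
and $16\sqrt3<28$. Theorems 3 and 4 give the upper bounds. ∎

The requests in [1] are for one message from each of $m$ types per transmission. If each type has one source, a min-cut of $m$ from each source suffices, by multicasting. With many sources per type, the required connectivity is essentially quadratic.

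*Corollary 1:* Suppose that each source holds one of $m$ types, and that every receiver has min-cut at least $d$ from the sources of each type. If $d\ge192m^2(\log m+5)$, all receivers can get rate 1 from every type. If $d<m^2/4$, there is a network in which they cannot.

*Proof:* For the first claim, time-share equally among the types and apply Theorem 2 with $r=8m$. For the second, replace each source in Theorem 3 by a relay fed by $m$ sources, one of each type. Every type then has min-cut $d$ to each receiver. A code for this network is also a code for the original one, with the $m$ libraries at each relay merged. Hence it requires $m\le2\sqrt d$. ∎

*Corollary 2:* Every network has a single code that gives each receiver of min-cut $c\ge2$ a rate $\Omega(\sqrt c/\log^{5/2}c)$, with an absolute constant.

*Proof:* Spend a fraction $1/(j(j+1))$ of the time serving the receivers of min-cut at least $2^j$, using Theorem 1. For a given receiver, count only the part $j=\lfloor\log c\rfloor$. ∎

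## III. A CONTENT-TYPE CODE FOR EVERY NETWORK

*Theorem 2:* For every network and every integer $r\ge1$, there is a zero-error vector linear code that gives rate at least $r/8$ to every receiver whose min-cut is at least $3r^2(\log r+2)$.

The proof rests on Lemmas 1–4. Each edge devotes half of its capacity to an uncoded sample of messages. The other half carries thin coded streams, which mix samples from increasingly far upstream. The samples are designed so that a path along which they are thinned many times must contain many different messages. A receiver therefore either reaches back to the sources along her paths, or finds enough content on the way.

*Graph representation:* Discard the edges that no source reaches, and call the remaining edges *links*. A link $a$ is an *input* of a link $e$ if the head of $a$ is the tail of $e$. The links without inputs are the *source links*.

If $e$ has more than two inputs, we connect them to $e$ through a binary tree of virtual links, private to $e$ and simulated at its tail. Every link now has at most two inputs. A receiver of min-cut $d$ has $d$ link-disjoint paths from source links to her incoming links.

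Let $n$ be the number of links, and set
$$
k=\lceil\log r\rceil+1,\qquad W=4kr,\qquad \kappa=2^n,\qquad K=W\kappa .
$$

Give each source link its own $K$ messages, arranged in $W$ copies of the cube $\{0,1\}^n$. Each message thus has $n$ address bits, and flipping a bit gives another message in the same cube. A set of messages is *$g$-determined* if it is invariant under flipping any bit of index greater than $g$. Bit indices below 1 are ignored.

### A. The uncoded samples

*Phase 1:* In topological order, we assign to each link $e$ a level $g(e)$ and a set of messages $A(e)$. A source link has level 0, and its set consists of its $K$ messages. For any other link $e$, let $g_0$ be the largest level of an input.

1. From the union of the sets of the inputs, keep the messages whose bits $g_0-k+1,\dots,g_0$ are all zero.
2. If at most $K$ messages remain, they form $A(e)$, and $g(e)=g_0$. Otherwise, $A(e)$ consists of those whose bit $g_0+1$ is also zero, and $g(e)=g_0+1$.

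Levels are less than $n$, so all these bits exist.

Step 1 tests only the last $k$ bits. If it tested all bits up to $g_0$, an input with few sources behind it could be thinned by an unbounded factor in one step. The number of streams needed to reach past that step would then grow with the network.

*Lemma 1:* For every link $e$, the set $A(e)$ is $g(e)$-determined, its messages have zeros in bits $g(e)-k+1,\dots,g(e)$, and $K/2<|A(e)|\le K$. If $r$ links have levels that pairwise differ by at least $k$, their sets together contain at least $rK/4$ messages.

*Proof:* We prove the first statement by induction. The set kept in step 1 is $g_0$-determined and has at most $2K$ elements. It contains the whole set of an input of level $g_0$, so it has more than $K/2$ elements. If it has more than $K$, step 2 halves it exactly. The stated bits are zero by construction.

Now suppose $g(e)\ge g(a)+k$. Messages in $A(e)$ have zeros in $k$ fixed bits of index greater than $g(a)$, so $|A(a)\cap A(e)|\le2^{-k}K$. Since $r\le2^{k-1}$, the union of the $r$ sets has size at least
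$$\frac{rK}2-\binom r2 2^{-k}K\ge\frac{rK}4 .\qquad ∎$$

We next break the thinning into single halvings. Let $a$ be an input of $e$, and let $g_0$ be as above. The bits in which $e$ requires a zero, apart from those already zero on $A(a)$ by Lemma 1, are
$$J(a,e)=\{i:\ \max(g(a),\,g_0-k)<i\le g(e)\}.$$
Their number satisfies
$$
|J(a,e)|\le\min\{k+1,\ g(e)-g(a)\}. \tag{2}
$$

Between $a$ and $e$, insert a chain of *filters*, one for each $i\in J(a,e)$, in increasing order. A filter $x$ with index $i$ has one input. Its set $A(x)$ consists of the messages in that input's set whose bit $i$ is zero. The input's set is always $(i-1)$-determined.

We call links and filters *vertices*. In the resulting graph, the set of a non-source link is simply the union of the sets of its inputs. Put $c(x)=1$ for filters and $c(x)=0$ for links. The *length* of a directed path is the sum of $c$ over all its vertices except the first.

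For a set $Y$ of vertices, write $A(Y)=\bigcup_{x\in Y}A(x)$. Let $D_Y(x)$ be the least length of a path from $x$ to $Y$, and let $Y^+=\{x:D_Y(x)\le1\}$.

*Lemma 2:* For every set $Y$ of vertices, $|A(Y^+)|\le2|A(Y)|$.

*Proof:* Along a path of length zero the sets only grow, so $A(x)\subseteq A(Y)$ whenever $D_Y(x)=0$. Let $F$ be the set of filters $x$ with $D_Y(x)=0$.

Every message $z\in A(Y^+)\setminus A(Y)$ lies in the input set of some filter in $F$. Let $i(z)$ be the smallest index of such a filter. Bit $i(z)$ of $z$ equals one, since otherwise $z$ would pass that filter and lie in $A(Y)$. Flip this bit to obtain a message $z'$.

Filters of index at most $i(z)$ have $(i(z)-1)$-determined input sets. So $z'$ lies in exactly the same of these input sets as $z$. It follows that $z'\in A(Y)$. It also follows that $i(z)$ is the smallest index of a filter in $F$ whose input set contains $z'$. Thus $z'$ determines $z$, and we have an injection from $A(Y^+)\setminus A(Y)$ into $A(Y)$. ∎

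### B. The coded streams

*Phase 2:* Each vertex $x$ has $W$ streams $(x,1),\dots,(x,W)$, of $\kappa$ symbols each. We write $(x,0)$ for the uncoded messages in $A(x)$. For $\sigma\ge1$, we say that $(a,\tau)$ *feeds* $(x,\sigma)$ if $a$ is an input of $x$ and
$$
0\le\tau\le\sigma-c(x). \tag{3}
$$
Each symbol of $(x,\sigma)$ is a linear combination, with its own coefficients, of all the symbols that feed it. The streams of a source link are zero.

A real edge $e$ transmits $(e,0),(e,1),\dots,(e,W)$, which is at most $2K$ symbols. The filters and virtual links leading to $e$ are computed at its tail. The block length is therefore $T=2K$.

To describe what a receiver decodes, we use the following notion. A *profile* for her is a set $Y$ of vertices, together with integers $0\le t(x)\le b(x)\le W$ for $x\in Y$, such that:

- (P1) each of her incoming links $x$ lies in $Y$ and has $b(x)=W$;
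- (P2) if $x\in Y$ and $t(x)\ge1$, then every input $a$ of $x$ lies in $Y$ and has $b(a)\ge t(x)-c(x)$.

Its *cost* is
$$
|A(Y)|+\kappa\sum_{x\in Y}\bigl(b(x)-t(x)\bigr). \tag{4}
$$

A profile represents a cut. The receiver sees the streams of $x$ up to index $b(x)$, and those above $t(x)$ are cut. Her observations are explained by the cut streams and the messages in $A(Y)$.

*Lemma 3:* The coefficients can be chosen so that every receiver decodes all of $A(Y)$ whenever $(Y,b,t)$ is one of her minimum-cost profiles.

*Proof:* We outline the argument here and give the details in Appendix A. With generic coefficients, the rank of her observations equals the minimum cost. She can therefore recover every symbol of a minimum cut. ∎

It remains to show that a minimum cut contains many messages, and does not consist mostly of coded symbols.

*Lemma 4:* A minimum-cost profile satisfies
$$
\kappa\sum_{x\in Y}\bigl(b(x)-t(x)\bigr)\le W\,|A(Y)|. \tag{5}
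$$

*Proof:* Fix $\theta\in\{1,\dots,W\}$, and let $n_\theta$ be the number of $x\in Y$ with $t(x)<\theta\le b(x)$. We construct a profile that cuts $n_\theta$ fewer streams and at most doubles the number of messages.

Let $\psi(s)=s+1$ for $0\le s<\theta$, and $\psi(s)=s$ for $s\ge\theta$. On $Y^+$ define
$$
(b'(x),t'(x))=
\begin{cases}
(\psi(b(x)),\ \psi(t(x))), & x\in Y,\\
(1-D_Y(x),\ 1-D_Y(x)), & x\in Y^+\setminus Y.
\end{cases}
$$
Note that $b'(x)\ge1-D_Y(x)$ throughout $Y^+$. Condition (P1) holds because $\psi(W)=W$.

To check (P2), let $t'(x)\ge1$ and let $a$ be an input of $x$. There are two cases.

- Suppose $x\in Y$ and $t(x)\ge1$. Then $a\in Y$. Since $\psi$ is nondecreasing with increments at most one,
$$b'(a)\ge\psi\bigl(t(x)-c(x)\bigr)\ge t'(x)-c(x).$$
- Otherwise $t'(x)=1$ and $D_Y(x)=0$. Then $D_Y(a)\le c(x)$, so $a\in Y^+$ and $b'(a)\ge1-c(x)$.

Thus $(Y^+,b',t')$ is a profile. The difference $b-t$ has dropped by one at the $n_\theta$ counted vertices. It is unchanged elsewhere on $Y$ and is zero on $Y^+\setminus Y$. Minimality and Lemma 2 give
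$$
\kappa n_\theta\le|A(Y^+)|-|A(Y)|\le|A(Y)|.
$$
Summing over $\theta$ gives (5). ∎

### C. The achieved rate

*Proof of Theorem 2:* Take a receiver of min-cut $d\ge3r^2(\log r+2)\ge3r^2k$, and a minimum-cost profile $(Y,b,t)$ for her. By Lemma 3, and since $T=2K$, it suffices to prove $|A(Y)|\ge rK/4$.

Put $\delta=b-t$ on $Y$ and $\delta=0$ elsewhere. Fix $d$ vertex-disjoint paths from source links to her incoming links. Call a path *heavy* if the sum of $\delta$ on it exceeds $W/2$, and *light* otherwise. By (5), the number of heavy paths is at most
$$
\frac{2|A(Y)|}{\kappa}=\frac{2W|A(Y)|}{K}. \tag{6}
$$

List a light path backwards as $x_0,x_1,\dots$, and let $\ell_j$ be its length from $x_j$ to $x_0$. Induction with (P1) and (P2) shows that, as long as $\ell_j<W/2$,
$$
x_j\in Y,\qquad t(x_j)\ge W-\ell_j-\sum_{i\le j}\delta(x_i)>0. \tag{7}
$$

Mark $x_0$. After each mark, walk backwards and mark the first link at length at least $k$ from it. Stop when there are $r$ marks or the source link is reached.

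By (2), consecutive marks are at length at most $2k$ from each other, and their levels differ by at least $k$. The walk covers length at most $2k(r-1)<W/2$. By (7), it stays inside $Y$.

If some light path gets $r$ marks, Lemma 1 gives $|A(Y)|\ge rK/4$, as required. Otherwise the source link of every light path lies in $Y$. These links have disjoint sets of size $K$, so there are at most $|A(Y)|/K$ light paths. Adding (6), we obtain
$$
d\le(2W+1)\frac{|A(Y)|}K\le9kr\,\frac{|A(Y)|}K .
$$
Hence $|A(Y)|\ge rK/3$ in this case. ∎

## IV. LIMITS OF CODING AND OF ROUTING

### A. An upper bound for all codes

*Theorem 3:* For every $d\ge1$, there is a network in which all receivers have min-cut $d$ and no rate above $2\sqrt d$ is achievable, even with nonlinear codes.

*Proof:* We say that a node *reads* an edge if it is joined to the head of that edge by a unit edge. Let $L=\lceil2\sqrt d\rceil$. Identify the binary strings of length at most $L$ with the positions in a complete binary tree.

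For each leaf $u$ and each $i\in\mathbf Z_d$, there is a source $(u,i)$. For each position $w$ and each labeling $\xi$ of the leaves below $w$ by elements of $\mathbf Z_d$, there is an edge $e(w,\xi)$, defined as follows.

- If $w$ is a leaf, $e(w,\xi)$ is the only outgoing edge of the source $(w,\xi(w))$.
- Otherwise, $e(w,\xi)$ leaves a new node that reads $e(w0,\xi)$ and $e(w1,\xi)$, with $\xi$ restricted to the relevant leaves.

Let $X_\xi$ be the contents of the root edge $e(\emptyset,\xi)$.

There is a receiver for every non-leaf position $w$ and every labeling $\xi$ of all the leaves. She reads the $d$ root edges with labelings $\xi+i\mathbf 1_w$, for $i\in\mathbf Z_d$, where $\mathbf 1_w$ is the indicator of the leaves below $w$. Fix one leaf below $w$. Following the tree from that leaf to the root, once for each $i$, gives $d$ edge-disjoint paths. Her min-cut is therefore $d$.

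Measure entropies in units of $T\log q$. Let $M_w$ be the messages of all sources below $w$, and let $N_w$ be all other messages. Let $V=(V_i)_{i\in\mathbf Z_d}$ be the contents of her $d$ root edges.

Split the messages that she decodes into those in $N_w$, $M_{w0}$ and $M_{w1}$. By independence and Fano's inequality, a rate $R$ requires
$$
R-o(1)\le I(N_w;V)+I(M_{w0};V\mid N_w)+I(M_{w1};V\mid N_w), \tag{8}
$$
where $o(1)$ vanishes with the error probability.

The tree path from $w$ to the root has $|w|$ sibling positions. At each of them, all $d$ labelings use the same edge. Thus $V$ is a function of $M_w$ and of these $|w|$ edges, and
$$
I(N_w;V)\le H(V\mid M_w)\le|w|. \tag{9}
$$

Below $w$, the variables $V_i$ depend on disjoint sets of sources. They are therefore independent given $N_w$, and also given $N_{w1}=(N_w,M_{w0})$. Hence
$$
I(M_{w0};V\mid N_w)=\sum_i\bigl[H(V_i\mid N_w)-H(V_i\mid N_{w1})\bigr], \tag{10}
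$$
and symmetrically for $M_{w1}$.

Let $f_j$ be the average of $H(X_\xi\mid N_w)$ over all labelings $\xi$ and all positions $w$ of depth $j$. Averaging (8)–(10) over the receivers with $|w|=j$ gives
$$
R-o(1)\le j+2d\,(f_j-f_{j+1}),\qquad 0\le j<L .
$$
Now average over $j$. Since $f_0\le1$ and $f_L\ge0$,
$$
R-o(1)\le\frac{L-1}2+\frac{2d}L\le2\sqrt d.\qquad ∎
$$

### B. An upper bound for routing

*Theorem 4:* For every $d\ge1$ and $\epsilon>0$, there is a network with one source in which all receivers have min-cut $d$ and no routing scheme achieves a rate above $1+\epsilon$.

*Proof:* The network is a deep cascade of combination networks. As long as the available rate exceeds $1+\epsilon$, each stage loses a fixed amount of it on some branch. The calculation is in Appendix B. ∎

## V. CONCLUSIONS AND SHORT DISCUSSION

We showed that content-type requests admit a max-flow min-cut guarantee on acyclic unit-capacity networks, independent of their size, and that its exponent is exactly $1/2$. The benefit that [1] observed on examples thus has a counterpart in every such network. With many sources, realizing it takes a code different from a multicast code.

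Several ingredients have earlier origins. Phase 1 modifies adaptive and coordinated sampling from data streams [11], [12]. The modification is to test only a sliding window of address bits. Coding at geometrically spaced densities is used in pliable index coding [8], [9], and the receivers in Theorem 3 are in the spirit of the complete instance of [1].

The rank argument in Appendix A is the standard one for generic network codes [3], [4]. Finding a decodable subset through a minimization appears for multiple-access channels in [13]. Routing to maximize the number of distinct packets received is studied as rainbow network flow [10], and the coding gain of combination networks is classical [14].

A factor $O(\sqrt{\log d})$ remains between our bounds, and it comes from the window length $k$. We have not optimized the block length, which is exponential in the number of links, or the sizes of the networks in Section IV. Networks with cycles, and broadcast erasure networks with feedback, are natural next cases.

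## APPENDIX A
### PROOF OF LEMMA 3

Form a directed acyclic graph whose nodes are the individual messages and stream symbols. Draw an arc from each symbol to every stream symbol that it feeds. Each message is a single node, even if it belongs to several sets $A(x)$.

Fix a receiver. She *observes* all symbols of $(x,0),\dots,(x,W)$ for her incoming links $x$. A *separator* is a set of nodes meeting every path from a message to an observed symbol, including paths with one node. Let $\mu$ be the minimum size of a separator.

*Every profile gives a separator.* Take the messages in $A(Y)$, and all symbols of the streams $(x,\sigma)$ with $x\in Y$ and $t(x)<\sigma\le b(x)$. The size of this set is the cost (4).

Follow a path backwards from an observed symbol. By (P1), it starts in some $(x,\sigma)$ with $x\in Y$ and $\sigma\le b(x)$. If $\sigma=0$ or $\sigma>t(x)$, it has met our set. Otherwise $1\le\sigma\le t(x)$. By (3) and (P2), the path then moves to some $(a,\tau)$ with $a\in Y$ and $\tau\le b(a)$, and the argument repeats. A path that reaches a message must therefore meet the set.

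*Every separator contains one of this form.* Given a separator $S$, we make two definitions in reverse topological order. Call $(x,\sigma)$, with $\sigma\ge0$, *visible* if it is observed or feeds a live stream. Call it *live* if $\sigma\ge1$, it is visible, and one of its symbols is outside $S$. By (3), if $(x,\sigma)$ is visible, then so is $(x,\tau)$ for every $\tau<\sigma$.

Let $Y$ be the set of $x$ for which $(x,0)$ is visible. Let $b(x)$ be the largest visible index. Let $t(x)$ be the largest live index, or 0 if there is none. Conditions (P1) and (P2) follow from these definitions.

The streams with $t(x)<\sigma\le b(x)$ are visible and not live, so they lie in $S$. From every live stream, some path to an observed symbol avoids $S$. Hence $A(Y)\subseteq S$ as well. We conclude that the minimum cost of a profile is $\mu$.

*Choice of coefficients.* By Menger's theorem, there are $\mu$ node-disjoint paths from messages to observed symbols. Setting the coefficients to one on these paths and to zero elsewhere delivers $\mu$ distinct messages. So some $\mu\times\mu$ minor of the receiver's transfer matrix is a nonzero polynomial in the coefficients.

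The product of these minors over all receivers is a nonzero polynomial. It takes a nonzero value over a sufficiently large extension of $\mathbf F_q$. Working over this extension groups the messages and transmissions into blocks of equal size, and leaves the rates unchanged.

*Decoding.* View each symbol as a linear form in the messages. Every observed symbol lies in the span of the $\mu$ symbols in the separator of a minimum-cost profile. The observed symbols have rank at least $\mu$, so the two spans are equal. In particular, each message in $A(Y)$ is a linear combination of the observations. ∎

## APPENDIX B
### PROOF OF THEOREM 4

Put $\eta=(\epsilon/(1+\epsilon))^d$, and choose integers $N\ge2d^3/\eta$ and $L>2d/\eta$.

The source is joined to a hub of depth 0 by $d$ parallel edges. Every hub of depth less than $L$ has $N$ outgoing edges, with distinct heads. For each $d$-subset of these edges, there is a hub of the next depth that reads exactly that subset. All hubs are receivers. By induction on the depth, each has min-cut $d$.

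Consider a routing scheme, and a hub of depth less than $L$ that holds $cT$ distinct messages, where $1+\epsilon<c\le d$. Let $p_z$ be the fraction of its outgoing edges that carry message $z$, so that $\sum_zp_z\le T$. By concavity, the expected number of distinct messages on $d$ independent, uniformly chosen outgoing edges is
$$
\sum_z\bigl(1-(1-p_z)^d\bigr)\le cT\bigl(1-(1-1/c)^d\bigr)\le(c-\eta)T .
$$

The chosen edges are distinct with probability at least $1-d^2/N$. So some child hub holds at most
$$
\frac{(c-\eta)T}{1-d^2/N}\le\Bigl(c-\frac\eta2\Bigr)T
$$
messages. If every hub held more than $(1+\epsilon)T$ messages, we could repeat this step $L$ times, starting from $c\le d$, and reach a negative number. Thus some receiver has rate at most $1+\epsilon$. ∎

## REFERENCES

[1] L. Song and C. Fragouli, "Content-type coding," arXiv:1505.03561, 2015.

[2] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

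[3] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[4] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[5] Y. Cassuto and J. Bruck, "Network coding for non-uniform demands," in *Proc. IEEE ISIT*, 2005.

[6] C. Chekuri, C. Fragouli, and E. Soljanin, "On achievable information rates in single-source non-uniform demand networks," in *Proc. IEEE ISIT*, 2006.

[7] J. C. Koo and J. T. Gill III, "Low-complexity non-uniform demand multicast network coding problems," arXiv:0908.2467, 2009.

[8] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, 2015.

[9] L. Song and C. Fragouli, "A polynomial-time algorithm for pliable index coding," arXiv:1610.06845, 2016.

[10] N. Sarshar and X. Wu, "Joint network-source coding: An achievable region with diversity routing," arXiv:cs/0511048, 2005.

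[11] P. Flajolet, "On adaptive sampling," *Computing*, 1990.

[12] P. B. Gibbons and S. Tirthapura, "Estimating simple functions on the union of data streams," in *Proc. ACM SPAA*, 2001.

[13] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," arXiv:0711.3176, 2007.

[14] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, 2005.
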